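# An economic order quantity law for robust lot-sizing with sampled lead-time scenarios

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust lot-sizing; Random lead time; Discrete scenarios; Order crossover; Average-case analysis

## Abstract

We ask what the minmax uncapacitated lot-sizing problem without lost sales costs when its $K$ lead-time scenarios are a random sample. We assume constant demand, stationary costs and a long horizon. Lead times are i.i.d. on $\Delta$ consecutive values, each of probability at least a constant times $1/\Delta$. We determine the expected optimal cost per period, up to constant factors, for every $K$, every $\Delta\ge2$ and every setup cost. With few scenarios, the order of the cost does not depend on the spread $\Delta$. Without setup costs it is $\sqrt K$. With large setup costs it is the classical EOQ cost multiplied by $K^{1/4}$, with an explicit logarithmic correction. The reason is that the plan fits the crossings of the sampled orders. For plans that order once every $\lambda\ll\Delta$ periods on average, we show that this overfitting ends at a number of scenarios of order $(\Delta/\lambda)\ln(e+\lambda)$, which does not grow with the horizon.

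## 1. Introduction

Lot sizing balances the fixed cost of ordering against the cost of carrying stock. With constant demand, the economic order quantity (EOQ) formula of Harris (1913) gives a cost per period proportional to the square root of the setup cost. Wagner and Whitin (1958) solve the dynamic version.

When lead times are random, orders may cross. He et al. (1998) and Robinson et al. (2001) study the effect of crossover on classical policies. Bradley and Robinson (2005) bound the variance of the number of outstanding orders by a multiple of the standard deviation of the lead time. This leads to safety stocks that grow as the square root of the spread. Stolyar and Wang (2018) show that a feedback policy can beat square-root scaling when lead times are exponential.

Robust models fix the whole plan in advance. Hnaien and Afsar (2017) introduce the robust uncapacitated lot-sizing problem (RULS), in which one plan must meet the demand in each of finitely many lead-time scenarios. They study its complexity, show that the Wagner–Whitin property fails, and report experiments with up to 25 scenarios. Budgeted uncertainty sets are treated by Thorsen and Yao (2017), Thevenin et al. (2022) and Guillaume et al. (2026). These works concern how to solve a given instance. The general theory of sampled convex programs (Calafiore and Campi, 2006) concerns feasibility out of sample, and its sample sizes grow with the number of variables, here the horizon.

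In this paper we ask for the EOQ formula of RULS. If the scenarios are drawn from a lead-time distribution, how does the optimal cost depend on their number, on the spread of the distribution and on the setup cost? We know of no earlier treatment of this question. The classical safety-stock calculation does not answer it, because the plan is chosen after the scenarios have been seen.

We make three contributions, all for constant demand, stationary costs and the distributions specified in Section 2. First, we find the least stock compatible with a given order frequency, up to constant factors (Theorem 1). Second, we deduce a closed formula for the order of the optimal cost (Theorem 2). Finally, we determine how many scenarios are needed before the stock reported by the model is informative about a new scenario (Theorem 3).

Our construction borrows three ideas. Dwivedi et al. (2019) reduce discrepancy by rejecting sample points. Kim and Roche (1998) satisfy random inequalities in rounds of decreasing size. Abramson and Evans (2014) study Lipschitz envelopes of random paths. The middle term of (5) below has the shape of the discrepancy bound of Spencer (1985). The lower bounds use symmetrization in the manner of Mendelson (2015), and the splitting argument of Montgomery-Smith (1990).

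## 2. Mathematical formulation of RULS with sampled scenarios

### 2.1. The aggregate formulation

We choose units so that the demand rate and the unit holding cost equal 1.

**Parameters:**

| | |
|---|---|
| $T$ | number of periods |
| $K$ | number of scenarios, indexed by $\omega$ |
| $s\ge0$ | setup cost |
| $\Delta\ge2$ | number of possible lead times |
| $L_i^\omega$ | lead time of period $i$ in scenario $\omega$ |
| $a_i^\omega=i+L_i^\omega$ | corresponding delivery date |

The $L_i^\omega$ are independent, with a common law $\pi$ on $\{0,\dots,\Delta-1\}$ such that
$$\pi(j)\ge\alpha/\Delta\qquad(0\le j<\Delta).\tag{1}$$
Here $\alpha\in(0,1]$ is fixed, and $\alpha=1$ is the uniform law. The demand is 0 in the first $\Delta$ periods, so that every instance is feasible, and 1 afterwards.

**Variables:** $Z_i$ is the real quantity ordered in period $i$, $m$ is the number of nonzero $Z_i$, and $I_t^\omega$ is the stock at the end of period $t$. The model of Hnaien and Afsar (2017), with zero unit production cost, becomes
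$$\mathrm{OPT}_T=\min\ s\,m+\max_\omega\sum_{t=1}^T I_t^\omega\tag{2}$$
$$I_t^\omega=\sum_iZ_i\,\mathbf 1[a_i^\omega\le t]-(t-\Delta)^+\quad\forall t,\ \forall\omega\tag{3}$$
$$Z_i\ge0,\quad I_t^\omega\ge0\quad\forall i,\ \forall t,\ \forall\omega.\tag{4}$$
We write $H^\omega=\sum_tI_t^\omega$ and $H=K^{-1}\sum_\omega H^\omega$.

The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. The relation $x\asymp y$ means $cy\le x\le Cy$. In the proofs, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with everything else fixed.

### 2.2. The optimal cost of the RULS problem

Put $\operatorname{Lg}x=\ln(e+x)$. For an average order interval $\lambda\ge1$, define $K_\lambda=(\Delta/\lambda)\operatorname{Lg}\lambda$ and
$$S(\lambda)=\lambda+\min\Big\{\lambda\sqrt{K/\operatorname{Lg}\lambda},\ \ \sqrt{\lambda\Delta\operatorname{Lg}(K/K_\lambda)},\ \ \Delta\Big\}.\tag{5}$$

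**Theorem 1.** *Assume (1), fix $K$, $\Delta$ and $\lambda\ge1$, and let $T$ be large enough.*

*(a) One can choose a feasible plan for each sample so that $m\le CT/\lambda$ and $\mathbb E\max_\omega H^\omega\le C\,S(\lambda)\,T$.*

*(b) With probability at least $1/2$, every feasible plan with $m\le T/\lambda$ has $H\ge c\,S(\lambda)\,T$.*

The two parts are proved in Sections 3 and 4. We first derive the cost formula. Let $\lambda_*=\max\{1,(s^2/\Delta)^{1/3}\}$ and $\Lambda=\operatorname{Lg}(K/K_{\lambda_*})$.

**Theorem 2.** *Assume (1). For all $K\ge1$, $\Delta\ge2$ and $s\ge0$, and all sufficiently large $T$,*
$$\frac{\mathbb E\,\mathrm{OPT}_T}{T}\asymp\sqrt s+\min\left\{\sqrt K+\sqrt s\Big(\frac{K}{\operatorname{Lg}(s^2/K)}\Big)^{1/4},\ \ \sqrt{\Delta\Lambda}+(s\Delta\Lambda)^{1/3},\ \ \Delta\right\}.\tag{6}$$

**Proof.** Let $\Phi=\min_{\lambda\ge1}\{s/\lambda+S(\lambda)\}$. Theorem 1(a) gives $\mathbb E\,\mathrm{OPT}_T\le C\Phi T$.

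If $s\le S(1)$, Theorem 1(b) with $\lambda=1$ covers all plans and gives $\mathbb E\,\mathrm{OPT}_T\ge c\Phi T$. Otherwise choose $\lambda$ with $s/\lambda=S(\lambda)$, so that $S(\lambda)\ge\Phi/2$. A plan with $m>T/\lambda$ pays at least $S(\lambda)T$ in setups, and Theorem 1(b) covers the other plans. The same lower bound follows.

It remains to evaluate $\Phi$. Each of the three terms $u(\lambda)$ in the minimum in (5) is nondecreasing. Taking the smaller of two minimizers shows that
$$\min_\lambda\{s/\lambda+\lambda+u\}\asymp1+\sqrt s+\min_\lambda\{s/\lambda+u\}.$$
By monotonicity, the last minimum is of order $u(\lambda')$ if $s/\lambda'\asymp u(\lambda')$, or if $\lambda'=1$ and $s\le Cu(1)$.

For the first term, put $x=s^2/K$ and take $\lambda'=\max\{1,(x\operatorname{Lg}x)^{1/4}\}$. Then $\operatorname{Lg}\lambda'\asymp\operatorname{Lg}x$. For the second, take $\lambda'=\max\{1,(s^2/(\Delta\Lambda))^{1/3}\}$. Then $K_{\lambda_*}\le K_{\lambda'}\le\Lambda^{1/3}K_{\lambda_*}$, so $\operatorname{Lg}(K/K_{\lambda'})\asymp\Lambda$. The third term is constant. Substitution gives (6). ∎

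The three entries of the minimum in (6) describe three regimes.

1. With few scenarios, the spread $\Delta$ is absent. In particular, for $s\ge2$, the cost stays within a constant factor of the deterministic EOQ cost for all spreads if and only if $K$ is at most a constant times $\ln s$.
2. With more scenarios, the square-root safety stock appears. It is inflated by $\Lambda$, which measures the excess of $K$ over $K_{\lambda_*}$.
3. With very many scenarios, the cost has the same order as that of planning for the longest lead time.

## 3. The construction of a plan

We work in blocks of about $\Delta/2$ periods and place the orders of a block in rounds of decreasing total quantity. Each round leaves a random delivery error in every scenario. The next round favors periods whose lead times will cover that error.

### 3.1. Two probabilistic lemmas

The first lemma biases many scenarios with a single acceptance test.

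**Lemma 1.** *Let $a_1,\dots,a_k$ be independent. Suppose $\mathbb Ef_j(a_j)=0$, $|f_j|\le\varepsilon_j$ and $\sum_j\varepsilon_j^2\le1/6$. Then there is a function $W(a_1,\dots,a_k)\in[0,8]$ with $\mathbb E(W\mid a_j)=1+f_j(a_j)$ for every $j$.*

**Proof.** Put $W_0=1$ and
$$\kappa_j=\mathbb E\big(W_{j-1}\mathbf 1[W_{j-1}\le4]\big),\qquad W_j=W_{j-1}\big(1+\mathbf 1[W_{j-1}\le4]\,f_j(a_j)/\kappa_j\big).$$
We claim that $0\le W_j\le8$, $\mathbb EW_j=1$ and $\mathbb EW_j^2\le\prod_{i\le j}(1+4\varepsilon_i^2)<2$. If this holds for $j-1$, then $\kappa_j\ge1-\mathbb EW_{j-1}^2/4\ge1/2$. Hence $|f_j/\kappa_j|\le2\varepsilon_j<1$, and the claim for $j$ follows by independence.

Finally, $(W_j)$ is a martingale and $\mathbb E(W_j\mid a_j)=1+f_j(a_j)$. Take $W=W_k$. ∎

**Lemma 2.** *Consider finitely many independent items, each either absent or given a date in $\{1,\dots,2\Delta\}$. Let $A(t)$ count the dates that are at most $t$, and write $\mathbb EA(t)=n\Psi(t)$ with $\Psi(2\Delta)=1$. Put $U(t)=A(t)-A(2\Delta)\Psi(t)$. For each $t\in\{0,\dots,2\Delta\}$, $\theta\in(0,1]$ and $x>0$,*
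$$\mathbb P\big(\exists u:\ |U(u)-U(t)|>\theta n|\Psi(u)-\Psi(t)|+x\big)\le Ce^{-c\theta x}.$$

**Proof.** We may assume $\theta x\ge1$. We first treat $\tilde A=A-n\Psi$ in place of $U$, with $u\ge t$. The case $u\le t$ is symmetric. For $0<z\le1/2$, symmetrization and Lévy's inequality give
$$\mathbb E\exp\Big(z\max_{t\le u\le v}|\tilde A(u)-\tilde A(t)|\Big)\le4\,\mathbb E(\cosh2z)^{A(v)-A(t)}\le4e^{3z^2n(\Psi(v)-\Psi(t))}.$$
Consider the $u$ with $\theta n(\Psi(u)-\Psi(t))\in[(j-1)x,jx)$. A violation among them requires a deviation above $jx$. Taking $z=\theta/6$ bounds its probability by $4e^{-j\theta x/12}$. Summing over $j\ge1$ proves the bound for $\tilde A$.

Now $U=\tilde A-\tilde A(2\Delta)\Psi$. Apply the bound for $\tilde A$ with $\theta/2$ and $x/2$, once from $t$ and once from 0. The second application gives $|\tilde A(2\Delta)|\le(\theta n+x)/2$, and the lemma follows. ∎

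### 3.2. The plan for one block

Rounding $\lambda$ up changes $S(\lambda)$ by a bounded factor, so assume $\lambda=32^\gamma$ with $\gamma\ge1$ an integer. Let $B=\lfloor\Delta/2\rfloor$ and $n=B/\lambda$.

If $n<2$, order $\lambda$ units in periods $1,\lambda+1,2\lambda+1,\dots$. This plan is feasible and its stock never exceeds $\lambda+\Delta\le C\lambda$. We therefore assume $n\ge2$.

Let $G$ be the distribution function of $i+L$, where $i$ is uniform on $\{1,\dots,B\}$ and $L\sim\pi$ is independent of $i$. For quantities $Z_1,\dots,Z_B$ with sum $B$, define the error
$$e^\omega(t)=\sum_{i\le B}Z_i\mathbf 1[a_i^\omega\le t]-B\,G(t).$$
It vanishes unless $0<t<2\Delta$.

**Lemma 3.** *Using only the lead times of periods $1,\dots,B$ and auxiliary randomness, one can choose $Z_1,\dots,Z_B\ge0$, with sum $B$ and at most $Cn$ nonzero entries, so that*
$$\mathbb E\max_{\omega,t}\big(-e^\omega(t)\big)\le CS(\lambda),\qquad\mathbb E\sum_te^\omega(t)^+\le C\Delta S(\lambda)\quad\forall\omega.$$

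**Proof.**

*1. Groups, trials and rounds.* Relabel the scenarios uniformly at random. Put $k=\lceil K/\gamma\rceil$. Add fewer than $k$ independent dummy scenarios, and divide the scenarios into at most $\gamma$ groups $\Gamma$ of size $k$. Set
$$w=\min\{\sqrt k,\ \sqrt{n\operatorname{Lg}(k/n)},\ n\},\qquad\varepsilon=\alpha^2/108,\qquad\theta_0=\sqrt{\varepsilon/k}.$$
Since $\gamma\asymp\operatorname{Lg}\lambda$, we have $\lambda\le\lambda w\le CS(\lambda)$.

We run $4^\gamma$ trials, each with $J=\lfloor\log_2n\rfloor$ rounds. Round $p\in\{1,\dots,J\}$ of trial $\tau\in\{0,\dots,4^\gamma-1\}$ uses the pool of periods $i\in\{1,\dots,B\}$ with
$$i\equiv\tau+4^\gamma2^{p-1}\pmod{4^\gamma2^p}.$$
The pools are disjoint, so the trials are independent. Fix one trial until Step 5.

Let $n_p$ be $8^{-\gamma}$ times the size of pool $p$. Then $n_p/(n2^{-p})\in[7/8,9/8]$. Round $p$ orders a total quantity $\mu_p$, where $\mu_{p+1}=\mu_p/4$ and $\sum_p\mu_p=B$. Define $F_p$ like $G$, with $i$ uniform on pool $p$. Since the pool is an arithmetic progression running through the block,
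$$q_p:=\mu_p/n_p\le C\lambda2^{-p},\qquad\mu_J\le8\lambda,\qquad\max_t|F_p(t)-G(t)|\le C/n_p.\tag{7}$$

*2. One round.* Write $\nabla g(t)=g(t)-g(t-1)$. At the start of round $p$, each scenario has a correction $g_p^\omega$ and a slope $\theta_p^\omega$ satisfying
$$g_p^\omega(0)=g_p^\omega(2\Delta)=0,\qquad|\nabla g_p^\omega|\le\theta_p^\omega\mu_p\nabla F_p,\qquad\sum_{\omega\in\Gamma}(\theta_p^\omega)^2\le2\varepsilon\quad\forall\Gamma.\tag{8}$$
They are zero for $p=1$ and are defined in Step 3 for later rounds.

Let $\varphi^\omega=\nabla g_p^\omega/(\mu_p\nabla F_p)$, with $0/0=0$. The set $\mathcal C=\{B,\dots,\Delta\}$ has at least $\Delta/2$ dates, and each is a possible delivery date for every $i\le B$. For $i$ in the pool and $0\le t-i<\Delta$, put
$$f_i^\omega(t)=\varphi^\omega(t)-\frac{\bar\varphi_i^\omega\,\mathbf 1[t\in\mathcal C]}{|\mathcal C|\,\pi(t-i)},\qquad\bar\varphi_i^\omega=\sum_u\pi(u-i)\varphi^\omega(u).$$
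Then $f_i^\omega(a_i^\omega)$ has mean zero, and $|f_i^\omega|\le3\theta_p^\omega/\alpha$ by (1). By (8), Lemma 1 supplies a function $W_{i,\Gamma}$ for each group. Accept period $i$ with probability $8^{-\gamma}\prod_\Gamma W_{i,\Gamma}$, and let $\mathcal A_p$ be the accepted set.

Given the earlier rounds, periods are accepted independently with probability $8^{-\gamma}$. An accepted period $i$ is delivered at $t$ in scenario $\omega$ with probability $\pi(t-i)(1+f_i^\omega(t))$. The average of $\bar\varphi_i^\omega$ over the pool is $\sum_t\nabla g_p^\omega(t)/\mu_p=0$. Hence the number $A^\omega(t)$ of accepted periods delivered by $t$ has mean $n_p\Psi_p^\omega(t)$, where
$$\Psi_p^\omega=F_p+g_p^\omega/\mu_p.$$

If $n_p/2\le|\mathcal A_p|\le2n_p$, divide $\mu_p$ equally among $\mathcal A_p$ and define the noise
$$N_p^\omega=\mu_p\big(A^\omega/|\mathcal A_p|-\Psi_p^\omega\big).$$
Otherwise the round *fails*: order $\mu_p$ in the first period of the pool and set $N_p^\omega=0$. By Chernoff's bound, failure has probability at most $2e^{-cn_p}$.

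Thus round $p$ places at most $2n_p$ orders. Its cumulative delivery is $\mu_pF_p+g_p^\omega+N_p^\omega$, up to an error of at most $\mu_p$ if it fails. The noise vanishes at 0 and $2\Delta$, and $|N_p^\omega|\le\mu_p$.

*3. The next correction.* For $p<J$, put $\rho(t,u)=\mu_{p+1}|F_{p+1}(t)-F_{p+1}(u)|$ and
$$Y_p^\omega(t,\theta)=\max_u\big\{|N_p^\omega(u)-N_p^\omega(t)|-\theta\rho(t,u)\big\}\ge0.$$
By (7) and (8), any increment of $\Psi_p^\omega$ is at most twice the corresponding increment of $F_{p+1}$, plus $C/n_p$. Lemma 2, applied with $\theta/16$, gives the first of the bounds
$$\mathbb P\big(Y_p^\omega(t,\theta)>xq_p\big)\le Ce^{-c\theta x},\qquad\mathbb P\big(\max_t|N_p^\omega(t)|>xq_p\big)\le Ce^{-cx^2/n},\tag{9}$$
for $0<\theta\le1$. The second is trivial for $x\ge n_p$. For $x<n_p$ it follows from the first with $\theta=x/n_p$, because $\max|N_p^\omega|\le Y_p^\omega(0,\theta)+\theta\mu_p/4$. Since also $Y_p^\omega\le2\max|N_p^\omega|$, we get
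$$\mathbb EY_p^\omega(t,\theta_0)\le Cq_p\min\{\sqrt k,\sqrt n\}\le Cq_pw.\tag{10}$$

For $b\ge0$, let $\vartheta^\omega(b)$ be the least $\theta\in[0,1]$ such that both $Y_p^\omega(0,\theta)$ and $Y_p^\omega(2\Delta,\theta)$ are at most $b$. Set $\vartheta^\omega(b)=1$ if there is none. For $0<\theta<1$, both bounds in (9) apply to the event $\vartheta^\omega(xq_p)>\theta$. Taking their geometric mean and integrating gives
$$\mathbb E\,\vartheta^\omega(xq_p)^2\le Cx^{-2}e^{-cx^2/n}.$$
Let $b_{p,\Gamma}$ be the least nonnegative integer multiple $b$ of $q_p$ with $\sum_{\omega\in\Gamma}\vartheta^\omega(b)^2\le\varepsilon$. This sum is zero when $b\ge\mu_p$. Markov's inequality gives
$$\mathbb E\,b_{p,\Gamma}\le q_p\Big(1+\sum_{1\le x\le n}\min\{1,\ Ckx^{-2}e^{-cx^2/n}\}\Big)\le Cq_pw.\tag{11}$$
For the last inequality, split the sum at $\sqrt k$, at $C\sqrt{n\operatorname{Lg}(k/n)}$, or at $n$.

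For $\omega\in\Gamma$, let $\psi(u)=-N_p^\omega(u)-b_{p,\Gamma}$ for $0<u<2\Delta$, and $\psi(0)=\psi(2\Delta)=0$. Define
$$\theta_{p+1}^\omega=\max\{\theta_0,\vartheta^\omega(b_{p,\Gamma})\},\qquad g_{p+1}^\omega(t)=\max_u\{\psi(u)-\theta_{p+1}^\omega\rho(t,u)\}.$$
This function is $\theta_{p+1}^\omega$-Lipschitz for $\rho$. It vanishes at 0 and $2\Delta$ by the definition of $\vartheta^\omega(b_{p,\Gamma})$, which is less than 1. The squared slopes of a group sum to at most $2\varepsilon$. So (8) holds for round $p+1$. Since $-N_p^\omega-b_{p,\Gamma}\le\psi\le-N_p^\omega$, we also have
$$-b_{p,\Gamma}\le N_p^\omega(t)+g_{p+1}^\omega(t)\le Y_p^\omega(t,\theta_0).\tag{12}$$

*4. The score of a group.* Up to the errors of failed rounds,
$$e^\omega=\sum_p\mu_p(F_p-G)+\sum_{p<J}(N_p^\omega+g_{p+1}^\omega)+N_J^\omega.$$
By (7), the first and last terms together are at most $C\lambda$ in absolute value. With this constant, define
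$$\beta_\Gamma=C\lambda+\sum_{p\text{ fails}}\mu_p+\sum_{p<J}b_{p,\Gamma}+\frac1{k\Delta}\sum_{\omega\in\Gamma}\sum_{t=1}^{2\Delta}\sum_{p<J}Y_p^\omega(t,\theta_0).$$
Then (12) gives
$$\max_{\omega\in\Gamma,\,t}\big(-e^\omega(t)\big)\le\beta_\Gamma,\qquad\sum_{\omega\in\Gamma}\sum_te^\omega(t)^+\le2k\Delta\beta_\Gamma.\tag{13}$$
We have $\mu_pe^{-cn_p}\le Cq_p$ and $\sum_pq_p\le C\lambda$. Together with (10) and (11), this yields $\mathbb E\beta_\Gamma\le\sigma:=C\lambda w$.

*5. The choice of a trial.* The function $W_{i,\Gamma}$ is determined by the earlier accepted sets and by the lead times of $\Gamma$ on those sets. Given $(\mathcal A_1,\dots,\mathcal A_J)$, the joint law of the lead times on the accepted periods therefore factorizes over the groups. Thus the scores are conditionally i.i.d. By the inequalities of Markov and Jensen,
$$\mathbb P(\beta_\Gamma\le2\sigma\text{ for all }\Gamma)\ge2^{-\gamma}.$$
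Among the first $4^\gamma-1$ trials, keep the first one with this property. If there is none, keep the last trial. This happens with probability at most $(1-2^{-\gamma})^{4^\gamma-1}\le e^{-\gamma}$, independently of the last trial. The trial we keep satisfies
$$\mathbb E\max_\Gamma\beta_\Gamma\le2\sigma+e^{-\gamma}\gamma\sigma\le3\sigma.$$
The lemma now follows from (13), since there are at most $2K$ scenarios in all and the original ones were relabeled at random. ∎

### 3.3. The plan for the whole horizon

**Proof of Theorem 1(a).** Extend the sample beyond $T$ by independent draws. Orders placed after $T$ will be discarded.

Let $i_0=\lfloor\Delta-\mathbb EL\rfloor\ge1$. For $j\ge0$, apply Lemma 3 independently to the $B$ periods following $i_0+jB$. Denote the translated functions by $G_j$ and $e_j^\omega$, and put $D_j=\max_{\omega,t}(-e_j^\omega(t))\in[0,B]$.

We cover the deficits $D_j$ by moving quantity between blocks. For $j\ge-1$, let
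$$R_j=2\sum_{j'\ge0,\ |j'-j|\le6}D_{j'},\qquad y_j=\max_{j'\ge-1}\{R_{j'}-B|j-j'|\}.$$
Then $|y_j-y_{j-1}|\le B$. Since $R_j\le26B$, we also have $R_j\le y_j\le2\sum_{|j'-j|\le32}D_{j'}$.

Order $y_{-1}$ in period 1, and multiply the quantities of block $j$ by $x_j=1+(y_j-y_{j-1})/B\in[0,2]$. With $G_{-1}=1$, summation by parts gives, for $t\ge\Delta$,
$$I_t^\omega=\big[\mathbb E(t-i_0-L)^+-(t-\Delta)\big]+\sum_{j\ge-1}y_j\big(G_j(t)-G_{j+1}(t)\big)+\sum_{j\ge0}x_je_j^\omega(t).$$
The bracket is nonnegative, and it is at most 1 for $t\ge2\Delta$. The second term is a convex combination of the $y_j$. If $y_j$ has positive weight and $e_{j'}^\omega(t)\ne0$, then $|j-j'|\le6$, because $2\Delta\le5B$. So the second term covers the negative part of the third, and the plan is feasible.

The plan has at most $CT/\lambda+O(1)$ orders. Since $\sum_t(G_j(t)-G_{j+1}(t))=B$ for $j\ge0$,
$$H^\omega\le T+O(1)+\sum_{0\le j\le T/B}\Big(CBD_j+2\sum_te_j^\omega(t)^+\Big).$$
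For each $\omega$, the summands are bounded and i.i.d., with mean at most $CBS(\lambda)$. The law of large numbers in $L^1$, applied to the $K$ scenarios, completes the proof. ∎

## 4. Lower bounds on the stock

In this section, a *plan* is a feasible plan with $m\le T/\lambda$. Its cumulative orders $X_t=\sum_{i\le t}Z_i$ satisfy
$$t-\Delta\le X_t\le t+I_{t+\Delta}^\omega\qquad(0\le t\le T-\Delta).\tag{14}$$

### 4.1. The cycle stock

**Lemma 4.** *With probability tending to 1, every plan has $H\ge c\lambda T$.*

**Proof.** In each scenario, the deliveries cut the demand periods into at most $m+1$ runs. A run of length $g$ carries a total stock of at least $g(g-1)/2$. By convexity, $H\ge(\lambda-1)T/2-o(T)$.

Also, for $t>\Delta$, the probability that no $i$ has $a_i^\omega=t$ is $\prod_j(1-\pi(j))$. This is at least $e^{-2/\alpha}$, since $1-\pi(j)\ge\alpha/2$. On this event, $I_{t-1}^\omega\ge1$. These events have finite range of dependence, so $H\ge cT$ with probability tending to 1. The two bounds give the lemma. ∎

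### 4.2. The case with few scenarios

**Lemma 5.** *For large $T$, with probability at least $3/4$, every plan has $H\ge cT\min\{\lambda\sqrt{K/\operatorname{Lg}\lambda},\ \sqrt{\lambda\Delta}\}$.*

**Proof.** Put $\ell=\operatorname{Lg}\lambda$ and $r=\lfloor\eta\min\{\lambda K/\ell,\Delta\}\rfloor$, where the constant $\eta\le1/16$ is chosen at the end. By Lemma 4, we may assume $r\ge1$ and $K\ge C_0\ell$ for a large constant $C_0$. We must show $H\ge cT\sqrt{\lambda r}$, so we consider only plans with $H\le T\sqrt{\lambda r}\le T\lambda\sqrt K$.

*1. Deterministic bounds.* The stock falls by at most 1 per period. Hence, for large $T$ and $t\le3T/4$, we have $(I_t^\omega)^2\le2H^\omega=O(T)$. Put
$$Q=\sum_{i\le T/2}Z_i,\qquad P=\sum_{i\le T/2}Z_i^{3/2}.$$
By (14), $Q=T/2+O(\sqrt T)$, and each of its terms is $O(\sqrt T)$. Hölder's inequality gives
$$P\ge Q^{3/2}/\sqrt m\ge T\sqrt\lambda/3.\tag{15}$$

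Suppose an interval of $b$ demand periods starts with stock $I$ and receives $M$. The squared stock then increases by at least $(M-b)^2-2bI$. For consecutive intervals $(t_j,t_j+b]$ in $(\Delta,3T/4]$, receiving $M_j$ in scenario $\omega$, it follows that
$$\sum_j(M_j-b)^2\le2H^\omega+2b\sum_jI_{t_j}^\omega.\tag{16}$$
Taking $b=1$ and a scenario with $H^\omega\le H$ gives $\sum_{\Delta<i\le T/2}Z_i^2\le2T+8H\le10T\lambda\sqrt K$.

*2. Good periods.* By (1), each lead time can be generated as follows. With probability $\alpha$ it is *marked* and drawn uniformly. Otherwise it is drawn from the residual law.

Call $i$ *good* if $\Delta<i\le T/2-\Delta$ and at least $\alpha K/4$ of its lead times are marked and lie in $[2r,\Delta-1-2r]$. Each lead time has this property with probability at least $3\alpha/4$. With probability tending to 1, at most $e^{-cK}T$ periods in that range are not good. By Hölder's inequality, the periods that are not good contribute to $P$ at most
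$$(e^{-cK}T)^{1/4}(10T\lambda\sqrt K)^{3/4}+O(T^{3/4})\le T/6\le P/2.$$
Here we used $\lambda\le e^{K/C_0}$ and $K\ge C_0$, with $C_0$ large.

*3. Cells.* Fix an offset $o\in\{0,\dots,2r-1\}$. The *cells* are the intervals $(o+2rj,\,o+2r(j+1)]$ contained in $(\Delta,T/2]$. We write $\langle\cdot\rangle$ for the average over $o$.

Let $V_{\omega j}(Z)$ be the delivery in the first half of cell $j$ minus that in the second half. It is a second difference of the stock, so
$$\Big\langle\sum_{\omega,j}|V_{\omega j}|\Big\rangle\le2KH/r.\tag{17}$$
Let $\mathcal F_{\omega j}$ be the set of $i$ such that $L_i^\omega$ is marked, $a_i^\omega$ lies in cell $j$, and this cell is contained in $[i,i+\Delta-1]$. Let $z_{\omega j}$ be the Euclidean norm of $(Z_i)_{i\in\mathcal F_{\omega j}}$. If the cell receives $M$ in total, then
$$\sum_{i\in\mathcal F_{\omega j}}Z_i^{3/2}\le z_{\omega j}\sqrt M\le2\sqrt r\,z_{\omega j}+\frac{2(M-2r)^2}{\sqrt r}.$$
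The last inequality is clear for $M\le4r$, and follows from $z_{\omega j}\le M$ otherwise.

Each good $i$ belongs to at least $\alpha K/4$ of the sets $\mathcal F_{\omega j}$. By (16), $\langle\sum_j(M_j-2r)^2\rangle\le4H^\omega$. Summing over $\omega$ and $j$ therefore gives
$$\Big\langle\sum_{\omega,j}z_{\omega j}\Big\rangle\ge\frac{\alpha KP}{16\sqrt r}-\frac{4KH}r.\tag{18}$$

*4. A bound for all plans at once.* For a fixed offset, condition on the sets $\mathcal F_{\omega j}$ and on every $L_i^\omega$ with $i\notin\bigcup_j\mathcal F_{\omega j}$. Write $\mathbb E_o$ for the conditional expectation. The remaining deliveries choose their half-cells by independent fair coins. So the linear forms $V_{\omega j}$ are conditionally independent, and Khintchine's inequality gives $\mathbb E_o|V_{\omega j}(Z)|\ge z_{\omega j}/2$ for each fixed $Z$.

With $a=3\sqrt{K\ell}$ and $a'=\sqrt{K/\lambda}$, define
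$$R_o=\sup_{Z\ge0}\Big\{\sum_{\omega,j}\big(\mathbb E_o|V_{\omega j}(Z)|-|V_{\omega j}(Z)|\big)-aQ-a'P\Big\}\ge0.$$
We use the contraction inequality (Ledoux and Talagrand, 1991) in the following form. For independent fair signs $\zeta_j$,
$$\mathbb E\sup\Big(f+\sum_j\zeta_j|v_j|\Big)\le\mathbb E\sup\Big(f+\sum_j\zeta_jv_j\Big).$$
It follows, one sign at a time, from $\sup(f+|v|)+\sup(f-|v|)\le\sup(f+v)+\sup(f-v)$. Symmetrization and contraction give
$$\mathbb ER_o\le\mathbb E\sup_{Z\ge0}\sum_{i\le T/2}\big((2\xi_i-a)Z_i-a'Z_i^{3/2}\big)\le\sum_{i\le T/2}\frac{\mathbb E\big((2\xi_i-a)^+\big)^3}{a'^2},$$
where $\xi_i$ is the coefficient of $Z_i$ in $\sum_{\omega,j}\zeta_{\omega j}V_{\omega j}$.

Given the lead times, $\xi_i$ is a sum of at most $K$ independent signs. Hence $\mathbb P(2\xi_i>a+x)\le\lambda^{-1}e^{-x^2/(8K)}$ for $x\ge0$, and $\mathbb ER_o\le CT\sqrt K$. By Markov's inequality, $\langle R_o\rangle\le CT\sqrt K$ with probability at least $9/10$.

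On this event, combine (17) and (18), and use $Q\le T\le3P/\sqrt\lambda$. We obtain
$$\frac{4KH}r\ge\frac{\alpha KP}{32\sqrt r}-CP\sqrt{K\ell/\lambda}\ge\Big(\frac\alpha{32}-C\sqrt\eta\Big)\frac{KP}{\sqrt r},$$
where $C$ does not depend on $\eta$. For $\eta$ small enough, (15) gives $H\ge cT\sqrt{\lambda r}$. ∎

### 4.3. The case with many scenarios

Assume $\Delta\ge8\lambda$. Let $I'_t$ be the net stock (3) of a plan in a new independent scenario. We write $\mathbb P'$ and $\mathbb E'$ for probability and expectation over that scenario. We need three observations.

*Regular periods.* Fix $0<\delta\le1/100$ and put $\nu=\min\{\Delta,\lceil\Delta/(\delta\lambda)\rceil\}$. Call $t$ *crowded* if the plan has more than $\nu$ orders in $(t-\Delta,t]$. At most $\delta T$ periods are crowded.

If $t>\Delta$ is not crowded, $I_t^\omega$ is an affine function of at most $\nu$ coordinates of the vector $(\mathbf 1[a_i^\omega\le t])_{t-\Delta<i\le t}$. The function is the same for all scenarios, and the $K$ vectors are i.i.d.

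Let $v$ be the VC dimension of the class of half-spaces that depend on at most $\nu$ coordinates. If $v>\nu$, Sauer's lemma gives $2^v\le\binom\Delta\nu(ev/(\nu+1))^{\nu+1}$. Thus $v\le C\nu\ln(e\Delta/\nu)\le CK_\lambda/\delta$.

For a class of VC dimension $v$ and $K$ i.i.d. samples, the largest difference between an empirical frequency and its probability has mean at most $C\sqrt{v/K}$ (Vershynin, 2018, Section 8.3). Call $t$ *regular* if this difference is at most
$$p=C\delta^{-3/2}\sqrt{K_\lambda/K},$$
with $C$ chosen so that each $t>\Delta$ is regular with probability at least $1-\delta/2$. These events have finite range of dependence. So with probability tending to 1, at most $\delta T$ periods are irregular. Regularity does not depend on the plan, and feasibility gives
$$\mathbb P'(I'_t<0)\le p\quad\text{whenever }t>\Delta\text{ is regular and not crowded.}\tag{19}$$

*Middle orders.* The *middle orders* at $t$ are those with $\lfloor\Delta/4\rfloor\le t-i<\lfloor\Delta/4\rfloor+\lceil\Delta/2\rceil$. Let $M_t$ be their total quantity. By (14), $M_t\le2\Delta+I_{t+\Delta}^\omega$ for every $\omega$, and $\sum_{t\le T-\Delta}M_t\ge(\Delta/2)(T-3\Delta)$. Consequently, if $H\le\Delta T/16$ and $T$ is large,
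$$\sum_{t\le T-\Delta,\ t\notin E}M_t\ge\Delta T/4\quad\text{for every set }E\text{ of at most }T/20\text{ periods.}\tag{20}$$

*Fluctuations.* By (1), each middle order has arrived by $t$ with a probability in $[\alpha/8,1-\alpha/8]$. Take any set of middle orders whose quantities have Euclidean norm $z$, and let $U$ be their centered contribution to $I'_t$. Then $\mathbb E'U^2\asymp z^2$ and $\mathbb E'U^4\le Cz^4$. Hölder's inequality gives $\mathbb E'U^+=\mathbb E'U^-\ge cz$. By the Paley–Zygmund inequality, there is a constant $c_1\le1/2$ such that
$$\mathbb P'(U\ge c_1z)\ge c_1,\qquad\mathbb P'(U\le-c_1z)\ge c_1.\tag{21}$$

**Lemma 6.** *Suppose $\Delta\ge8\lambda$ and $K\ge C_1K_\lambda$, for a large constant $C_1$. With probability tending to 1, every plan has $H\ge cT\min\{\sqrt{\lambda\Delta\operatorname{Lg}(K/K_\lambda)},\ \Delta\}$.*

**Proof.** Take $\delta=1/100$. We may assume $H\le\Delta T/16$. Let $u$ be the largest integer with $u\le\nu$ and $c_1^u\ge4p$. For $C_1$ large, $u\ge1$ and $u\ge c\min\{\nu,\operatorname{Lg}(K/K_\lambda)\}$.

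Let $t>\Delta$ be regular and not crowded. Write $I'_t=Y+U$, where $U$ is the centered contribution of all middle orders. Then $Y$ and $U$ are independent.

Split the nonzero middle orders into $u$ classes of at most $2\nu/u$ orders each. The Euclidean norms of the classes sum to at least $M_t\sqrt{u/(2\nu)}$. Applying (21) to each class gives
$$\mathbb P'(U\le-y)\ge c_1^u\ge4p,\qquad y=c_1M_t\sqrt{u/(2\nu)}.$$
By (19), $\mathbb P'(Y<y)\le1/4$. Then (21) gives $\mathbb P'(I'_t\ge y)\ge3c_1/4$. By regularity, $I_t^\omega\ge y$ in a fraction at least $3c_1/4-p\ge c_1/2$ of the sampled scenarios.

Summing over $t$ with (20) yields $H\ge cT\Delta\sqrt{u/\nu}$. Since $\nu\le C\Delta/\lambda$, the lemma follows. ∎

**Proof of Theorem 1(b).** Lemma 4 gives the term $\lambda$ in (5), which suffices when $\Delta<8\lambda$. Otherwise, combine it with Lemma 5 if $K<C_1K_\lambda$, and with Lemma 6 if $K\ge C_1K_\lambda$. ∎

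## 5. The number of scenarios needed

The low cost obtained with few scenarios does not carry over to a new scenario.

**Theorem 3.** *Assume (1), $\lambda\ge1$ and $\Delta\ge8\lambda$, and consider feasible plans with $m\le T/\lambda$.*

*(a) For any $K$ and large $T$, every such plan with $H\le\Delta T/16$ satisfies $\sum_t\mathbb E'|I'_t|\ge cT\sqrt{\lambda\Delta}$.*

*(b) For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, with the following property. If $K\ge C_\epsilon K_\lambda$, then with probability tending to 1 as $T\to\infty$, every such plan satisfies $\sum_t\mathbb P'(I'_t<0)\le\epsilon T$.*

**Proof.** (a) Take $\delta=1/100$. For $t>\Delta$ not crowded, write $I'_t=Y+U$ as above. Whatever the sign of $Y$, (21) gives $\mathbb E'|I'_t|\ge c_1^2M_t/\sqrt\nu$. Sum over $t$ using (20).

(b) By (19), the sum is at most $(2\delta+p)T$. Take $\delta=\min\{\epsilon/3,1/100\}$, and then $C_\epsilon$ large enough that $p\le\epsilon/3$. ∎

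By (5),
$$S(\lambda)\le\sqrt{\lambda\Delta}\,\Big(\sqrt{\lambda/\Delta}+\sqrt{K/K_\lambda}\Big).$$
So when $\lambda\ll\Delta$ and $K\ll K_\lambda$, the model reports a stock far below $\sqrt{\lambda\Delta}$. By (a), the same plan has an average surplus or shortage at least of that order in a new scenario. Once $K$ is a large enough constant multiple of $K_\lambda$, the reported stock is of order $\sqrt{\lambda\Delta}$, and by (b) shortages occur in a small fraction of the periods.

## 6. Conclusion

For constant demand, stationary costs and i.i.d. lead times satisfying (1), formula (6) gives the order of the long-run expected cost of RULS for every number of scenarios. When many orders are in transit together, the number of scenarios should be compared with $\Delta/\lambda$, the number of orders placed within one lead-time spread, multiplied by $\operatorname{Lg}\lambda$. Well below that level, the optimal plan reflects the sample rather than the lead-time distribution.

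We have not computed the constants, so the results give orders of magnitude rather than numerical prescriptions. Sharp constants, correlated lead times, and the versions with capacities or lost sales remain open.
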